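# How Much Risk Does a Credible Interval Accumulate? Horizon-Free Bounds for Bayesian Risk-Aware MPC

Claude

*Autonomous unpublished manuscript*

Abstract— **Bayesian risk-aware model predictive control (MPC) acts on the worst parameter in a credible interval. We ask how much error such intervals accumulate over one infinite run with exact Bayesian updating. Suppose that the true parameter has prior mass $e^{-L}$, that the loss is bounded by one, and that from any history $\kappa/t$ units of excitation suffice to test the truth against all parameters with loss above $t$. We prove that the posterior Value at Risk at tail level $\alpha$, weighted by the excitation and summed over all time, is $O(\kappa(L+1)/\alpha)$ in expectation and has an exponential tail. Nothing else is required of the prior. For systems with i.i.d. disturbances of unknown law, the testing condition is also necessary for a bound that is uniform over such priors. For a $d$-dimensional Gaussian offset problem with credibility $\gamma\ge1/2$ and $L\ge9$, the controller's expected total regret under the worst prior has exact order $\sqrt d\,L/(1-\gamma)$.**

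## I. Introduction

Li, Lin, Zhou and Zhang [1] proposed an MPC scheme that forms a box of posterior quantiles, controls for the worst parameter in the box, and monitors the volume of the box. Their analysis rests on a bound that goes back to Solomonoff [2]. If the true parameter has prior mass $e^{-L}$, then the expected Kullback–Leibler errors of the posterior-averaged transition kernel sum to at most $L$. However, neither the controller nor the monitor uses that average. In this paper, we ask whether the credible box also has a finite total error, and what determines its size.

Bounds for the average do not automatically pass to a selected model. The closest result is due to Poland and Hutter [3]: the total squared error of the posterior mode can be of order $e^L$, even for Bernoulli data. For pessimism over the models of highest posterior weight, the bound in [4] is also of order $e^L$. The classical testing method [5], [6] treats one sample size at a time. It gives squared errors of order $1/k$ in parametric problems, and these are not summable. Zhang [7] obtains bounds from prior mass alone for tempered posteriors, while his bound for the ordinary posterior has an additional covering term.

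We prove a bound that is linear in $L$ and independent of the horizon for quantiles of the ordinary posterior. It holds in closed loop under a testing assumption (Theorem IV.2). For excited systems that are linear in a bounded parameter, it controls the error of every parameter selected from the box (Theorem IV.3). For i.i.d. disturbances, the assumption is necessary for a prior-uniform bound (Theorem IV.5). In a Gaussian example we determine the worst-case regret of the controller of [1] up to absolute constants (Theorem V.1). The dimension enters as $\sqrt d$, the cost of testing, although the box consists of $d$ separate intervals. To our knowledge these results are new.

The main difficulty is that infinitely many error scales must share the single quantity $L$. We resolve it by scheduling the tests for all scales on a unit interval of betting strategies. Several ingredients are borrowed. Square roots of marginal likelihoods are used as in Walker [8], and crossings of competing martingales are counted as in Aldous and Shkolnikov [9]. We also use Garsia's energy inequality [10], and the $\sqrt d$ testing rate and its least favorable prior are due to Ingster (see [11]).

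## II. Problem Formulation

Consider a system with a fixed initial state and transitions

$$x_{k+1}\sim q(\cdot\,;\theta^*,x_k,u_k),$$

where $\theta^*$ is an unknown point of a standard Borel space $\Theta$. The densities $q$ are jointly measurable and strictly positive. Their reference measure may depend on $(x,u)$ but not on $\theta$.

Let $\mathcal F_k=\sigma(x_{0:k},u_{0:k-1})$. The input $u_k$ is drawn from a distribution determined by this history, so added excitation noise is allowed. We write $P_\theta$ for the closed-loop law under $\theta$, and $P_*,\mathbb E_*$ for probability and expectation under $\theta^*$.

Let $\ell=\ell_1+\dots+\ell_r$ be a loss on $\Theta$ with measurable components $\ell_i\ge0$, such that $\ell\le1$ and $\ell(\theta^*)=0$. For a distribution $\pi$ and a tail level $\alpha\in(0,1)$, the Value at Risk is

$$\mathrm{VaR}_\alpha(\ell_i;\pi)=\min\{t\ge0:\pi(\ell_i>t)\le\alpha\}.$$

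Thus $\mathrm{VaR}_\alpha(\ell_i;\pi)>t$ if and only if $\pi(\ell_i>t)>\alpha$.

Let $s_k\in[0,1]$ be an $\mathcal F_k$-measurable *excitation level*. Given the posterior $\pi_k$, we define the *accumulated risk*

$$R_T=\sum_{k=0}^{T-1}s_k\sum_{i=1}^r\mathrm{VaR}_\alpha(\ell_i;\pi_k).\tag{1}$$

Remark. The basic case is $r=1$ and $s_k\equiv1$. The weights allow for steps that carry little information. The components are needed because the credible box is built one coordinate at a time.

## III. Bayesian Learning and the Credible Box

### A. Bayesian Update

For an arbitrary prior $\pi_0$, let

$$\Lambda_k(\theta)=\prod_{j<k}\frac{q(x_{j+1};\theta,x_j,u_j)}{q(x_{j+1};\theta^*,x_j,u_j)},\qquad Z_k=\int\Lambda_k\,d\pi_0,\qquad d\pi_k=\frac{\Lambda_k}{Z_k}\,d\pi_0 .$$

The mixture $\bar P=\int P_\theta\,\pi_0(d\theta)$ has density $Z_k$ with respect to $P_*$ on $\mathcal F_k$. For each measurable $A$, the process $\pi_k(A)$ is a $\bar P$-martingale, and $Z_k\pi_k(A)$ is a $P_*$-martingale.

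Define

$$L_T=\log^+(1/Z_T),\qquad D_T=\mathbb E_*\log(1/Z_T).$$

By the chain rule, $D_T$ is the sum of expected one-step divergences studied in [1, Lemma IV.1]. Since $\mathbb E_*\log^+Z_T\le\mathbb E_*Z_T=1$, we have $\mathbb E_*L_T\le D_T+1$. If $\pi_0(\{\theta^*\})=e^{-L}$, then $Z_T\ge e^{-L}$, so $L_T\le L$ on every path.

### B. Risk-Aware Control Policy

Let $\Theta\subset\mathbb R^d$, $\gamma\in(0,1)$ and $\alpha=(1-\gamma)/2$. The credible box is $\mathcal C_k^\gamma=\prod_i[b_{k,i}^-,b_{k,i}^+]$, where

$$b_{k,i}^-=\sup\{b:\pi_k(\theta_i<b)\le\alpha\},\qquad b_{k,i}^+=\inf\{b:\pi_k(\theta_i>b)\le\alpha\}.$$

The policy of [1] selects the parameter $\theta_k^{\rm w}\in\mathcal C_k^\gamma$ whose optimal MPC cost is largest, and applies the first input that is optimal for it.

Take $\ell_i=(\theta_i-\theta_i^*)^2$ and $v_i=\mathrm{VaR}_\alpha(\ell_i;\pi_k)$. The $i$th side of the box lies in $[\theta_i^*-\sqrt{v_i},\theta_i^*+\sqrt{v_i}]$. Therefore

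$$|\theta_k^{\rm w}-\theta^*|^2\le e_k:=\max_{\theta\in\mathcal C_k^\gamma}|\theta-\theta^*|^2\le\sum_{i=1}^d\mathrm{VaR}_\alpha(\ell_i;\pi_k).\tag{2}$$

This holds whether or not the box contains $\theta^*$.

## IV. Accumulated Risk Analysis

### A. Accumulated Risk of the Bayesian Estimator

For $n\ge1$, let $\tau(k,n)=\inf\{j>k:s_k+\dots+s_{j-1}\ge n\}$, which may be infinite.

**Definition IV.1.** *A set $A\subset\Theta$ is* testable with budget $n$ *if, for every $k$ and with $\tau=\tau(k,n)$, there is an $\mathcal F_\tau$-measurable $\varphi\in[0,1]$ such that, for every history up to time $k$,*

$$\mathbb E_*[(1-\varphi)\mathbf 1_{\tau<\infty}\mid\mathcal F_k]\le\tfrac1{16},\qquad \mathbb E_\theta[\varphi\mathbf 1_{\tau<\infty}\mid\mathcal F_k]\le\tfrac1{16}\quad(\theta\in A).$$

Here $\varphi$ is the probability of accepting $\theta^*$. The tests appear only in the analysis and may depend on $\theta^*$.

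**Assumption IV.1.** *There is $\kappa\ge1$ such that, for every $t\in(0,1]$, the set $\{\ell>t\}$ is testable with budget $\kappa/t$.*

We first bound the time during which testable sets can carry substantial posterior mass. The bound does not depend on the number of sets.

**Lemma IV.1.** *Let $m$ range over a finite set. Let $A_m,B_m\subset\Theta$ be measurable, with $A_m$ testable with budget $n_m\ge1$, and let $c_m>0$ satisfy $\sum_mc_m\mathbf 1_{B_m}\le1$. Fix $a\in(0,1)$ and put*

$$p_{m,k}=\min\{\pi_k(A_m),\pi_k(B_m)\}.$$

*Call $m$* flagged *at time $k$ if $p_{m,k}>a$ and $\pi_k(A_m)\le2p_{m,k}$. Then, for finite $T$,*

$$G=\sum_{k<T}s_k\sum_m\frac{c_m}{n_m}\mathbf 1\{m\text{ is flagged at }k\}$$

*satisfies $\mathbb E_*\exp(aG/252-L_T)\le2$.*

*Proof.* Note that

$$\sum_mc_mp_{m,k}\le\sum_mc_m\pi_k(B_m)\le1.\tag{3}$$

*Step 1: episodes and blocks.* An *episode* of $m$ starts at any time $\sigma<T$ at which $m$ is flagged and has no episode in progress. It ends at the first $\eta>\sigma$ such that $p_{m,\eta}\le a/2$ or $\eta=T$. It is in progress at the times $\sigma\le k<\eta$.

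Cut each episode into consecutive *blocks*. A block starting at $k$ ends at $\zeta=\min\{\tau(k,n_m),\eta\}$, and it is *complete* if $\tau(k,n_m)\le\eta$. Each episode has at most one incomplete block. Define

$$K=\sum_mc_m\,\#\{\text{blocks of }m\},\qquad U=\sum_mc_m\sum_{\text{episodes of }m}p_{m,\sigma}.$$

Every flagged time before $T$ lies in a block, and the excitation in a block is at most $n_m+1\le2n_m$. Hence $G\le2K$.

*Step 2: one block.* Condition on $\mathcal F_k$, where a block of $m$ starts at $k$. Put

$$X=\frac{Z_\zeta\,(\pi_\zeta(A_m)+a/8)}{Z_k\,(\pi_k(A_m)+a/8)}.$$

Then $X=\int(\Lambda_\zeta/\Lambda_k)\,d\nu$, where $\nu$ is the probability measure proportional to $(\mathbf 1_{A_m}+a/8)\pi_k$. Thus $X$ is the density on $\mathcal F_\zeta$ of $Q=\int P_\theta(\cdot\mid\mathcal F_k)\,\nu(d\theta)$ with respect to $P_*(\cdot\mid\mathcal F_k)$.

Since $\pi_k(A_m)>a/2$, we have $\nu(A_m)\ge4/5$. Let $\varphi$ be the test for $A_m$ started at $k$, and let $F$ be the event that the block is complete. Then $\varphi\mathbf 1_F$ is $\mathcal F_\zeta$-measurable, and

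$$\mathbb E_Q[\varphi\mathbf 1_F]\le\tfrac15+\tfrac45\cdot\tfrac1{16}=\tfrac14.$$

Write $\mathbf 1_F=\varphi\mathbf 1_F+(1-\varphi)\mathbf 1_F$. The *Cauchy–Schwarz Inequality* gives

$$\mathbb E_*[\sqrt X\,\mathbf 1_F\mid\mathcal F_k]\le\sqrt{1/4}+\sqrt{1/16}=\tfrac34 .$$

Since also $\mathbb E_*[\sqrt X\mid\mathcal F_k]\le1$, we obtain

$$\mathbb E_*\Big[\sqrt X\,\big(\tfrac76\mathbf 1_F+\tfrac18\mathbf 1_{F^c}\big)\,\Big|\,\mathcal F_k\Big]\le1.\tag{4}$$

*Step 3: scheduling.* Blocks of different indices overlap in time, so the factors in (4) cannot simply be multiplied. We therefore let each episode of $m$ *own* a subset of $[0,1)$ of length $ac_m/2$ while it is in progress.

At each time, first release the sets of the episodes that end. Then give each new episode, in a fixed order of the indices, the leftmost free portion of the required length. Every episode in progress has $p_{m,k}>a/2$, so by (3) there is always enough room. The assignment is adapted, and each owned set is a finite union of intervals.

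Fix $y\in[0,1)$. The episodes owning $y$ are disjoint in time. Stopping times therefore divide $[0,T)$ into blocks of these episodes and the remaining single steps. Give each block the factor inside (4), and each remaining step the factor $\sqrt{Z_{k+1}/Z_k}$. By successive conditioning, the product of these factors has expectation at most one.

Within an episode the variables $X$ telescope. With $z=p_{m,\sigma}/a>1$, the condition $\pi_\sigma(A_m)\le2p_{m,\sigma}$ shows that their product is at least

$$\frac{Z_\eta}{Z_\sigma}\cdot\frac1{1+16z}.$$

An incomplete block receives $1/8$ instead of $7/6$, which loses a factor $28/3$. Moreover, $\log(7/6)>1/7$, and $\frac{28}3\sqrt{1+16z}\le e^{4z}$ for $z\ge1$. If $K_y$ counts the blocks of the episodes owning $y$, it follows that

$$\mathbb E_*\Big[\sqrt{Z_T}\,\exp\Big(\frac{K_y}7-\frac4a\sum_{\text{episodes owning }y}p_{m,\sigma}\Big)\Big]\le1 .$$

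Integrating over $y$ and applying *Jensen's Inequality*, we get

$$\mathbb E_*\big[\sqrt{Z_T}\,\exp(aK/14-2U)\big]\le1.\tag{5}$$

*Step 4: the cost of starting episodes.* Under $\bar P$, the process $p_{m,k}$ is a minimum of two nonnegative martingales, and hence a nonnegative supermartingale.

Fix $k$ and let $\sigma_1<\sigma_2<\cdots$ be the starts of the episodes of $m$ at or after $k$. Set $p_{m,\sigma_j}=0$ if the $j$th such episode does not exist. Optional stopping gives $\bar{\mathbb E}[p_{m,\sigma_1}\mid\mathcal F_k]\le p_{m,k}$. Before episode $j+1$ can start, $p_m$ must fall to at most $a/2<p_{m,\sigma_j}/2$. Optional stopping from that time gives

$$\bar{\mathbb E}[p_{m,\sigma_{j+1}}\mid\mathcal F_k]\le\tfrac12\,\bar{\mathbb E}[p_{m,\sigma_j}\mid\mathcal F_k].$$

Let $\Delta_j$ be the contribution to $U$ of the episodes starting at time $j$. It is $\mathcal F_j$-measurable. With $V_k=\sum_{j\ge k}\Delta_j$, the preceding bounds and (3) yield $\bar{\mathbb E}[V_k\mid\mathcal F_k]\le2$.

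We now follow [10]. For integers $n\ge1$ we have $V_k^n\le n\sum_{j\ge k}\Delta_jV_j^{n-1}$, so induction gives $\bar{\mathbb E}[V_k^n\mid\mathcal F_k]\le n!\,2^n$. Consequently,

$$\mathbb E_*[Z_Te^{U/4}]=\bar{\mathbb E}\,e^{U/4}\le2.\tag{6}$$

Finally, apply *Hölder's Inequality* to (5) and (6) with weights $1/9$ and $8/9$. The terms in $U$ cancel, leaving

$$\mathbb E_*\big[Z_T^{17/18}e^{aK/126}\big]\le2 .$$

The claim follows from $Z_T^{17/18}\ge e^{-L_T}$ and $G\le2K$. □

We now apply the lemma to the level sets of the loss. From here on, $C=4032$.

**Theorem IV.2.** *Under Assumption IV.1, for every prior, every $\alpha\in(0,1)$ and every finite $T$,*

$$\mathbb E_*\exp\Big(\frac{\alpha R_T}{C\kappa}-L_T\Big)\le2,\qquad \mathbb E_*R_T\le\frac{C\kappa}{\alpha}(D_T+2).\tag{7}$$

*If $\pi_0(\{\theta^*\})=e^{-L}>0$, then for every $\delta\in(0,1)$,*

$$\mathbb E_*R_\infty\le\frac{C\kappa}\alpha(L+1),\qquad P_*\Big(R_\infty>\frac{C\kappa}\alpha\big(L+\log\tfrac2\delta\big)\Big)\le\delta.\tag{8}$$

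*Proof.* For $l\ge1$, let $S_{il}=\{\ell_i>2^{-l}\}$. Any $v\in[0,1]$ satisfies $v\le\sum_{l\ge1}2^{-l}\mathbf 1\{v>2^{-l}\}$, so

$$\mathrm{VaR}_\alpha(\ell_i;\pi_k)\le\sum_{l\ge1}2^{-l}\,\mathbf 1\{\pi_k(S_{il})>\alpha\}.\tag{9}$$

For $m=(i,l,j)$ with $j\ge1$, define

$$A_m=S_{il}\cap\{\ell>2^{-j}\},\quad B_m=S_{il}\cap\{\ell\le2^{1-j}\},\quad c_m=\frac{2^{j-l}}8,\quad n_m=\kappa2^j .$$

By Assumption IV.1, $A_m$ is testable with budget $n_m$. A point with $\ell=0$ lies in no $B_m$. At any other point,

$$\sum_mc_m\mathbf 1_{B_m}=\frac18\Big(\sum_i\sum_{l:\,2^{-l}<\ell_i}2^{-l}\Big)\Big(\sum_{j:\,2^j\le2/\ell}2^j\Big)\le\frac18\cdot2\ell\cdot\frac4\ell=1 .$$

Take $a=\alpha/2$, and suppose that $\pi_k(S_{il})>\alpha$. Choose the largest $j$ with $\pi_k(B_{(i,l,j)})\ge\pi_k(S_{il})/2$. It exists because $B_{(i,l,1)}=S_{il}$ and $B_{(i,l,j)}$ is empty for $j>l$.

For this $m=(i,l,j)$ we have $A_m=S_{il}\setminus B_{(i,l,j+1)}$. Hence both $\pi_k(A_m)$ and $\pi_k(B_m)$ lie between $\pi_k(S_{il})/2$ and $\pi_k(S_{il})$, and $m$ is flagged at $k$.

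Since $c_m/n_m=2^{-l}/(8\kappa)$, inequality (9) gives $R_T\le8\kappa G$, where $G$ is summed over all triples. Lemma IV.1 extends to this countable index set by *Monotone Convergence*. This proves the first part of (7), because $2\cdot8\cdot252=C$. The second part follows from Jensen's inequality and $\mathbb E_*L_T\le D_T+1$.

If $\pi_0(\{\theta^*\})=e^{-L}$, then $L_T\le L$. Letting $T\to\infty$ gives $\mathbb E_*\exp(\alpha R_\infty/(C\kappa))\le2e^L$. Jensen's and Markov's inequalities now give (8). □

Remark. For Bernoulli data with $\Theta\subset(0,1)$, $s_k\equiv1$ and $\ell=(\theta-\theta^*)^2$, accept when the sample mean is within $\sqrt t/2$ of $\theta^*$. Chebyshev's inequality gives $\kappa=16$. Every posterior median lies in $\mathcal C_k^{1/2}$, so its expected total squared error is $O(L+1)$. On the class of $2^N$ equally weighted coins in [3], the median therefore has total error $O(N)$, whereas the mode has total error at least $(2^N-5)/84$.

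### B. Accumulated Error of the Control Policy

We verify Assumption IV.1 for the following systems, which may be nonlinear in the state and input.

**Assumption IV.2.** *The system is*

$$x_{k+1}=f_0(x_k,u_k)+\Phi(x_k,u_k)\theta^*+w_k .$$

*The noise is i.i.d., with a known positive density, zero mean and covariance at most $I$. Moreover, $\Theta\subset\mathbb R^d$ and $|\theta-\theta^*|\le1$ on $\Theta$.*

Write $\Phi_k=\Phi(x_k,u_k)$ and define

$$\Gamma_k=\mathbb E\Big[\frac{\Phi_k^\top\Phi_k}{1+\|\Phi_k\|^2}\,\Big|\,\mathcal F_k\Big].$$

The expectation is over the randomization of $u_k$ only. Thus $\Gamma_k$ does not depend on $\theta$, and $0\preceq\Gamma_k\preceq I$.

**Theorem IV.3.** *Under Assumption IV.2, the loss $\ell=|\theta-\theta^*|^2$ satisfies Assumption IV.1 in each of the following cases.*

*(a) The policy is arbitrary, $s_k=\lambda_{\min}(\Gamma_k)$ and $\kappa=401\sqrt d$.*

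*(b) For some integer $W\ge1$ and $\lambda\in(0,1]$, we have $\mathbb E_\theta[\sum_{j=k}^{k+W-1}\Gamma_j\mid\mathcal F_k]\succeq\lambda WI$ for all $\theta$, $k$ and histories. Here $s_k\equiv1$ and $\kappa=33(d+W)/\lambda^2$.*

*In either case, (7) and (8) hold with $\alpha=(1-\gamma)/2$ and with $\sum_{k<T}s_ke_k$ in place of $R_T$.*

*Proof.* The last statement follows from (2) and Theorem IV.2, so it suffices to construct the tests. Let

$$g_j=\frac{\Phi_j^\top\big(x_{j+1}-f_0(x_j,u_j)-\Phi_j\theta^*\big)}{1+\|\Phi_j\|^2}.$$

Under $P_\theta$, the residual in the numerator is $\Phi_jh+w_j$, where $h=\theta-\theta^*$ and $|h|\le1$. Hence

$$\mathbb E_\theta[g_j\mid\mathcal F_j]=\Gamma_jh,\qquad\mathbb E_\theta[g_jg_j^\top\mid\mathcal F_j]\preceq\Gamma_j.\tag{10}$$

All probabilities below are conditional on the history at the start of the test.

(a) Put $\xi_j=s_j\Gamma_j^{-1}g_j$, with $\xi_j=0$ if $s_j=0$. Its conditional mean is $s_jh$, and its conditional covariance is at most $s_jI$.

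Let $N=200\sqrt d/t$. Run two consecutive stages, each until its excitation reaches $N$. Give each step the weight $\omega_j=1$, except that the last weight of a stage is reduced so that $\sum\omega_js_j=N$. These weights are $\mathcal F_j$-measurable. Both stages are over once the total excitation reaches $2N+1\le\kappa/t$.

For stage $i=1,2$, define

$$M_i=\frac1N\sum\omega_j\xi_j,\qquad\varepsilon_i=\frac1N\sum\omega_j(\xi_j-s_jh).$$

If a stage never ends, $\varepsilon_i$ is the limit of an $L^2$-bounded martingale. If it never starts, $\varepsilon_i=0$. Given the history at the start of its stage, $\varepsilon_i$ has mean zero and covariance at most $I/N$.

When both stages end, $\langle M_1,M_2\rangle=|h|^2+\Xi$, where

$$\Xi=\langle h,\varepsilon_1\rangle+\langle h+\varepsilon_1,\varepsilon_2\rangle,\qquad\mathbb E_\theta\,\Xi^2\le\frac{2|h|^2}N+\frac d{N^2}.$$

Accept $\theta^*$ if $\langle M_1,M_2\rangle\le t/2$. For $h=0$, *Chebyshev's Inequality* bounds the error by $4d/(Nt)^2$. For $|h|^2>t$, acceptance forces $|\Xi|>|h|^2/2$, so the error is at most $8/(Nt)+4d/(Nt)^2$. Both bounds are below $1/16$.

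(b) Let $n$ be the least multiple of $W$ that is at least $32(d+W)/(\lambda^2t)$. Then $n\le\kappa/t$. Let $S$ be the sum of the next $n$ vectors $g_j$, and accept if $|S|\le4\sqrt{nd}$. Under $P_*$ we have $\mathbb E_*|S|^2\le nd$, so the error is at most $1/16$.

Now let $|h|^2>t$ and $v=h/|h|$. By (10), the sum of $v^\top g_j$ over a window of length $W$ has conditional mean at least $\lambda W|h|$ and conditional second moment at most $W^2$. Thus $v^\top S\ge\lambda n\sqrt t+\Xi'$, where $\Xi'$ is a sum of martingale differences with $\mathbb E_\theta\Xi'^2\le nW$.

By the choice of $n$, we have $\lambda n\sqrt t\ge4\sqrt{nd}+4\sqrt{nW}$. Acceptance therefore forces $\Xi'\le-4\sqrt{nW}$, which has probability at most $1/16$. □

Remark. The volume monitored in [1] satisfies $|\mathcal C_k^\gamma|^{2/d}\le4e_k/d$, by the inequality of arithmetic and geometric means. Suppose that $\pi_0(\{\theta^*\})=e^{-L}$. Whatever rule triggers the added noise, case (a) gives

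$$\mathbb E_*\sum_{k\ge0}\lambda_{\min}(\Gamma_k)\,|\mathcal C_k^\gamma|^{2/d}=O\Big(\frac{L+1}{(1-\gamma)\sqrt d}\Big).$$

### C. Testability Requirement

Call the system *memoryless* if $x_{k+1}=f_0(x_k,u_k)+y_k$, where $f_0$ is known and the $y_k$ are i.i.d. with a law determined by $\theta$. The posterior is then a function of the $y_k$ alone, and we take $s_k\equiv1$.

Let $n(t)\in\{1,2,\dots,\infty\}$ be the least number of samples for which some randomized test of $\theta^*$ against $\{\ell>t\}$ has both errors at most $1/16$. Define

$$\bar\kappa=\sup_{0<t\le1}t\,n(t),\qquad\kappa_0=\limsup_{t\downarrow0}t\,n(t).$$

Since $n(t)$ is nonincreasing, these two numbers are finite or infinite together. When they are finite, Assumption IV.1 holds with $\kappa=\bar\kappa$.

For the converse, we show that a prior can hold about $L/\alpha$ groups of alternatives that move the quantile one after another.

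**Lemma IV.4.** *Let $0<\beta\le1/2$, $L\ge9$ and $J=\lfloor L/\log(1+6400\beta)\rfloor$. Given probability measures $\nu_1,\dots,\nu_J$ on $\Theta\setminus\{\theta^*\}$, put $\rho_j=e^{-jL/J}$ and*

$$\pi_0=e^{-L}\delta_{\theta^*}+\sum_{j=1}^J(\rho_{j-1}-\rho_j)\nu_j .$$

*Let $X_{j,k}=\int\Lambda_k\,d\nu_j$, and let $\Pi_{j,k}=Z_k^{-1}\sum_{i\le j}(\rho_{i-1}-\rho_i)X_{i,k}$ be the posterior weight of the first $j$ components. Then $J\ge L/(12800\beta)$, and*

$$P_*(X_{j,k}>\tfrac1{40})\ge\tfrac1{40}\quad\Longrightarrow\quad P_*(\Pi_{j,k}>\beta)\ge\tfrac1{80}.$$

*Proof.* Since $\log3201<9$, we have $J\ge1$. Hence $J\ge L/(2\log(1+6400\beta))\ge L/(12800\beta)$. The definition of $J$ also gives $\rho_{j-1}-\rho_j\ge6400\beta\rho_j$.

The variable $Z_k(1-\Pi_{j,k})$ has $P_*$-mean $\rho_j$, so it exceeds $80\rho_j$ with probability at most $1/80$. On the event $X_{j,k}>1/40$ we have $Z_k\Pi_{j,k}>160\beta\rho_j$. Thus, with probability at least $1/80$, we have $\Pi_{j,k}>2\beta/(1+2\beta)\ge\beta$. □

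**Theorem IV.5.** *Consider a memoryless system with $r=1$, $0<\alpha\le1/2$ and $L\ge9$. There is an absolute constant $c>0$ such that*

$$c\,\kappa_0\frac L\alpha\ \le\ \sup_{\pi_0:\ \pi_0(\{\theta^*\})=e^{-L}}\mathbb E_*R_\infty\ \le\ C\,\bar\kappa\,\frac{L+1}\alpha .$$

*In particular, the supremum is finite if and only if $n(t)=O(1/t)$. Finitely supported priors suffice for the lower bound.*

*Proof.* The upper bound is Theorem IV.2. For the lower bound we use the theorem of Kraft and Le Cam [12]. If a law $P$ and a family of laws $\mathcal Q$ have a common $\sigma$-finite dominating measure, then

$$\inf_{0\le\varphi\le1}\Big\{\mathbb E_P(1-\varphi)+\sup_{Q\in\mathcal Q}\mathbb E_Q\varphi\Big\}=\sup_{Q\in\operatorname{conv}\mathcal Q}\int\min(dP,dQ),\tag{11}$$

where $\operatorname{conv}\mathcal Q$ consists of the finite mixtures.

Assume $\kappa_0>0$, fix $0<\kappa'<\kappa_0$, and take $J$ from Lemma IV.4 with $\beta=\alpha$. There are arbitrarily small $t$ with $n(t)>\lceil\kappa'/t\rceil$. We can therefore choose $t_1>\dots>t_J$ such that the integers $N_j=\lceil\kappa'/t_j\rceil$ satisfy $N_j<n(t_j)$ and $N_j\ge2N_{j-1}$, where $N_0=0$.

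With $N_j$ samples, every test against $\{\ell>t_j\}$ has total error above $1/16$. By (11), there is a finitely supported $\nu_j$ on this set with $\mathbb E_*\min(1,X_{j,N_j})\ge1/20$. Since $\min(1,X_{j,k})$ is a supermartingale, the same bound holds for all $k\le N_j$. Hence $P_*(X_{j,k}>1/40)\ge1/40$ for these $k$.

Use the prior of Lemma IV.4. Its first $j$ components are supported on $\{\ell>t_j\}$, so $\Pi_{j,k}>\alpha$ implies $\mathrm{VaR}_\alpha(\ell;\pi_k)>t_j$. Summing over $N_{j-1}\le k<N_j$ and then over $j$, we get

$$\mathbb E_*R_\infty\ge\sum_{j=1}^J\frac{N_j}2\cdot\frac{t_j}{80}\ge\frac{J\kappa'}{160}.$$

Use $J\ge L/(12800\alpha)$ and let $\kappa'\uparrow\kappa_0$. □

## V. Example and Discussion

Consider a system with an unknown offset,

$$x_{k+1}=\theta^*+u_k+w_k,\qquad w_k\sim N(0,I_d),$$

where $\theta^*=0$ and $\Theta$ is the closed unit ball. As in the example of [1], we use one-step MPC with cost $|x_{k+1}-x^\circ|^2+|u_k|^2$. The target is $x^\circ=-(1,\dots,1)$.

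For a parameter $\theta$, the optimal input is $(x^\circ-\theta)/2$ and the optimal expected cost is $|x^\circ-\theta|^2/2+d$. The worst parameter $\theta_k^{\rm w}$ is therefore the upper corner of the box. Completing the square shows that the expected total regret, relative to the controller that knows $\theta^*$, is

$$\mathrm{Reg}(\pi_0)=\frac12\sum_{k\ge0}\mathbb E_*|\theta_k^{\rm w}|^2 .$$

**Theorem V.1.** *There are absolute constants $c_1,c_2>0$ such that, for all $d\ge1$, $1/2\le\gamma<1$ and $L\ge9$,*

$$c_1\frac{\sqrt d\,L}{1-\gamma}\ \le\ \sup_{\pi_0:\ \pi_0(\{0\})=e^{-L}}\mathrm{Reg}(\pi_0)\ \le\ c_2\frac{\sqrt d\,L}{1-\gamma}.$$

*Proof.* Here $\Gamma_k=I/2$, so the upper bound follows from Theorem IV.3(a).

For the lower bound, apply Lemma IV.4 with $\beta=2\alpha=1-\gamma$. Put $N_0=0$, and for $j\ge1$ put $N_j=2^jd$ and $b_j=(N_j\sqrt d)^{-1/2}$. Let $\nu_j$ be uniform on $\{-b_j,b_j\}^d\subset\Theta$. With $Y_k=w_0+\dots+w_{k-1}$,

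$$X_{j,k}=\prod_{i=1}^de^{-kb_j^2/2}\cosh(b_jY_{k,i}).$$

For $k\le N_j$,

$$\mathbb E_*X_{j,k}^2=\cosh(kb_j^2)^d\le e^{dk^2b_j^4/2}\le\sqrt e .$$

The *Paley–Zygmund Inequality* gives $P_*(X_{j,k}>1/2)\ge1/(4\sqrt e)>1/40$. Hence $P_*(\Pi_{j,k}>2\alpha)\ge1/80$.

The weight $\Pi_{j,k}$ depends only on the absolute values of the coordinates of $Y_k$. By symmetry, for each $i$ the event $\{\Pi_{j,k}>2\alpha,\ Y_{k,i}\ge0\}$ has probability at least $1/160$.

On this event, each of the first $j$ components puts at least half of its posterior weight on $\{\theta_i\ge b_j\}$. Thus $\pi_k(\theta_i\ge b_j)>\alpha$, and $b_{k,i}^+\ge b_j$. It follows that $\mathbb E_*|\theta_k^{\rm w}|^2\ge db_j^2/160$ for $k\le N_j$. Therefore

$$\mathrm{Reg}(\pi_0)\ge\frac12\sum_{j=1}^J(N_j-N_{j-1})\frac{db_j^2}{160}\ge\frac{J\sqrt d}{640},$$

and $J\ge L/(12800(1-\gamma))$ completes the proof. □

This example separates the consistency requirement of [1] from the requirement for a small total risk. Gaussian translates are linearly independent in every dimension, and the total prediction error $D_T$ is at most $L$ in every dimension. Neither fact detects the factor $\sqrt d$. It arises because a mixture of distant candidates can imitate the true system for about $\sqrt d$ times as long as any one of them. During that time the averaged kernel is accurate while the box stays wide.

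The results have three limitations. They concern the exact posterior, and do not include the error of a particle approximation. They do not assert closed-loop stability, or that a given monitor supplies enough excitation. Finally, necessity is proved only for memoryless systems, where the two bounds of Theorem IV.5 match up to absolute constants when $\kappa_0$ and $\bar\kappa$ are comparable.
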